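\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}

\title[]{Malicious experts versus finite-memory forecasters in online prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster with $S$ memory states averages the advice of $K$ experts. Honest experts are correct with probability $\mu$. Malicious experts know the outcomes, watch the state of the forecaster, and try to maximize his loss. For one honest and one malicious expert, we show that the smallest achievable loss per round exceeds $1-\mu$ by exactly $\mu(1-\mu)/(S+1-2\mu)$. An additive update of the weights attains this value, while the excess loss of multiplicative weights on $S$ levels is larger by a factor of at least $(\frac12-o(1))\ln S$. The exact formula extends to one malicious expert among any even number of experts. When only one of $K\geq 3$ experts is honest, we show that the optimal excess loss is asymptotic to $\mu(1-\mu)K\ln K/S$. The lower bounds come from a covering of the simplex by convex cells, and the constant $K\ln K$ comes from Dyson's theorem on sums of sets of integers.
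\end{abstract}

\maketitle

\section{Introduction}
In prediction with expert advice, a forecaster repeatedly combines the predictions of several experts and is charged for his distance from the true outcome; see \cite{CL} for an account of the subject. The advice is usually taken to be either arbitrary or independent and identically distributed. Several models lie between these two settings (see e.g.\ \cite{AAKLM,BEZ}). In the one studied by Etesami, Kiyavash, Leon and Poor \cite{EKLP}, an honest expert is correct with probability $\mu$ at each round, and a malicious expert, who knows the outcome, chooses when to lie.

Bayraktar, Poor and Zhang \cite{BPZ} proved that in this model the multiplicative weights algorithm with a fixed learning rate loses strictly more than $1-\mu$ per round. Their malicious expert cycles between two weights, lying at the higher one and telling the truth at the lower one. As a remedy they propose a decreasing learning rate, and indeed any algorithm with sublinear regret has average loss at most $1-\mu$. The standard algorithms of this kind, however, store counters that grow without bound.

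In this paper, we ask how much memory is needed to resist malicious experts. The forecaster may be any time-invariant, possibly randomized, automaton with $S$ states, whose state determines the weights of the experts. He knows $\mu$, but not which experts are malicious. The malicious experts observe his state, just as they observe the weights in \cite{BPZ}. Denote by $V_{K,m}(S)$ the smallest long-run excess of his loss per round over $1-\mu$ that he can guarantee when $m$ of $K$ experts are malicious. For the two experts of \cite{BPZ}, we prove that for every $S$ and $\mu$,
\begin{equation}\label{eq:two}
V_{2,1}(S)=\frac{\mu(1-\mu)}{S+1-2\mu}.
\end{equation}
In particular, no forecaster with finite memory resists the malicious expert. The value \eqref{eq:two} is attained by a counter with equally spaced weights. Additional honest experts help only by diluting the damage:
\begin{equation}\label{eq:even}
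V_{K,1}(S)=\frac{2}{K}\cdot\frac{\mu(1-\mu)}{S+1-2\mu}\qquad\text{for even }K.
\end{equation}
For odd $K$ we determine $V_{K,1}(S)$ up to a factor $K/\sqrt{K^2-1}$. At the other extreme, where all experts but one collude, we prove that
\begin{equation}\label{eq:KlnK}
\lim_{S\to\infty}S\,V_{K,K-1}(S)=\mu(1-\mu)\,K\ln K\qquad\text{for }K\geq3.
\end{equation}
Here it is asymptotically optimal to follow one expert at a time and to keep no record of the others. Note that \eqref{eq:KlnK} fails for $K=2$, where the constant is $1$ rather than $2\ln 2$.

The main work lies in the lower bounds, which have to hold for all automata. From the dynamic programming equations of the malicious experts we build a covering of the positive orthant by $S$ convex cones, and we show that a small excess loss forces every cone to be thin. For \eqref{eq:even} we then find a cube inside one of the cones. For \eqref{eq:KlnK} we are led to coverings of a simplex by slabs parallel to its facets, which we bound using a theorem of Dyson \cite{Dyson}.

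Finite memory has been studied in both classical settings. For arbitrary binary sequences and the two constant experts, Meron and Feder \cite{MF} found that the optimal regret per round of machines with deterministic transitions is asymptotic to $1/(2S)$. For $K$ arbitrary experts, Lu and Lu \cite{LL} obtained the order $S^{-1/(K-1)}$ up to a logarithm. By \eqref{eq:KlnK}, a single honest expert of known accuracy changes this order to $1/S$ for every $K$. In the stochastic setting, Hellman and Cover \cite{HC} found the optimal error of an $S$-state test between two distributions; see \cite{BOS} for a survey. Their bound, applied to an expert whose error rate exceeds $1-\mu$ by $1/S$, already points to the order $1/S$, though not to the values above. Closest to our information structure is the recent work of Managoli and Prabhakaran \cite{MP} on finite-state tests against an adversary who sees the state. There the error decays exponentially in $S$ when the hypotheses are separated, whereas a malicious expert can imitate an honest one perfectly.

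Section~\ref{section:problem} describes the model, states the two theorems, and derives the dynamic programming equations. We construct the forecasters in Section~\ref{section:upper} and prove the lower bounds in Section~\ref{section:lower}. Section~\ref{section:mw} compares \eqref{eq:two} with the multiplicative weights algorithm, and Section~\ref{section:conclusions} concludes.

\section{Problem Formulation}\label{section:problem}
In this section, we extend the model of \cite{EKLP,BPZ} to general finite-state forecasters. Fix $K\geq2$ and $\mu\in(0,1)$, and put $q:=1-\mu$. We write $[K]=\{1,\dots,K\}$, $|z|=\sum_i z_i$ for $z\in\R_+^K$, and $\Delta=\{z\in\R_+^K:|z|=1\}$.

At round $t$, expert $i$ predicts $x_t^i\in\{0,1\}$ and the outcome is $y_t\in\{0,1\}$. Let $\ell_t^i=|x_t^i-y_t|$. A forecaster with weights $p\in\Delta$ predicts $\hat y_t=\sum_i p^ix_t^i$, so his loss is $|\hat y_t-y_t|=p\cdot\ell_t$.

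An \emph{$S$-state forecaster} $F$ consists of a set $\cS$ of at most $S$ states, an initial distribution on $\cS$, a weight function $p:\cS\to\Delta$, and transition probabilities $P(s'\,|\,s,\ell)$ for $\ell\in\{0,1\}^K$. In state $s_t$ he uses the weights $p(s_t)$, and then he draws $s_{t+1}$ from $P(\cdot\,|\,s_t,\ell_t)$. Letting the transitions read $x_t$ and $y_t$ separately would not affect our lower bounds, since the outcomes may be constant.

Let $M\subsetneq[K]$ be the set of malicious experts. A strategy $\alpha$ of $M$ chooses $\ell_t^M=(\ell_t^i)_{i\in M}$, possibly at random, on the basis of the history $(s_1,\ell_1,\dots,s_{t-1},\ell_{t-1},s_t)$. Given this history and $\ell_t^M$, the losses $\ell_t^i$, $i\notin M$, are independent and equal to $1$ with probability $q$. Define the \emph{damage} caused by $M$, and the value function, by
\begin{align*}
D_M(F)&:=\sup_\alpha\limsup_{N\to\infty}\frac1N\,\E^\alpha\left[\sum_{t=1}^N\big(p(s_t)\cdot\ell_t-q\big)\right],\\
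V_{K,m}(S)&:=\inf_F\ \max_{\#M=m}D_M(F),
\end{align*}
where the infimum is over $S$-state forecasters. Malicious experts can imitate honest ones, so $D_M(F)$ is nonnegative and nondecreasing in $M$.

\begin{thm}\label{thm:onebad}
Let $K\geq2$, $S\geq1$, and $v_S:=\dfrac{2\mu(1-\mu)}{S+1-2\mu}$. Then
\[
\min_F\sum_{i=1}^KD_{\{i\}}(F)=v_S,
\]
the minimum being over $S$-state forecasters. If $K$ is even, then $V_{K,1}(S)=v_S/K$, and this value is attained by a deterministic forecaster. If $K$ is odd, then $v_S/K\leq V_{K,1}(S)\leq v_S/\sqrt{K^2-1}$.
\end{thm}

\begin{thm}\label{thm:onegood}
For every $K\geq3$, we have $\lim\limits_{S\to\infty}S\,V_{K,K-1}(S)=\mu(1-\mu)K\ln K$.
\end{thm}

Throughout, $\xi=(\xi^1,\dots,\xi^K)$ denotes a vector of independent Bernoulli variables with mean $q$. For $h:\cS\to\R$, $s\in\cS$ and an action $a\in\{0,1\}^M$, set
\[
\cL_Mh(s,a):=\E\Big[\,p(s)\cdot\xi-q+\sum_{s'}P(s'\,|\,s,\xi)\big(h(s')-h(s)\big)\ \Big|\ \xi^M=a\Big].
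\]
When all experts behave honestly, the state is a Markov chain with kernel $P_0(s'\,|\,s)=\E P(s'\,|\,s,\xi)$. We call $F$ \emph{irreducible} if $P_0$ is. Since $\xi$ has full support, a closed communicating class $c$ of $P_0$ cannot be left under any loss vector. Hence $F$ restricts to an irreducible forecaster $F_c$ on $c$. The following facts are standard for Markov decision processes \cite{Put}, and we include the short proof.

\begin{prop}\label{prop:dpp}
\leavevmode
\begin{enumerate}[(i)]
\item If $\cL_Mh(s,a)\leq d$ for all $s$ and $a$, then $D_M(F)\leq d$.
\item If $F$ is irreducible, then $D_M(F)$ does not depend on the initial distribution, and there is a function $h_M:\cS\to\R$ such that
\begin{equation}\label{eq:dpp}
\max_a\cL_Mh_M(s,a)=D_M(F)\qquad\text{for all }s\in\cS.
\end{equation}
\item In general, $D_M(F)\geq\sum_c\pi_cD_M(F_c)$, where $\pi_c$ is the probability that the chain $P_0$ is absorbed in the closed class $c$.
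\end{enumerate}
\end{prop}

\begin{proof}
For every strategy and every $h$, we have
\begin{equation}\label{eq:telescope}
\E^\alpha\sum_{t=1}^N\big(p(s_t)\cdot\ell_t-q\big)=\E^\alpha\sum_{t=1}^N\cL_Mh(s_t,\ell_t^M)+\E^\alpha\big[h(s_1)-h(s_{N+1})\big],
\end{equation}
which gives (i).

For (ii), let $U_\beta(s)$ be the supremum of $\E^\alpha\sum_{t\geq1}\beta^{t-1}(p(s_t)\cdot\ell_t-q)$ given $s_1=s$, where $\beta\in(0,1)$. Then $0\leq(1-\beta)U_\beta\leq1$, and the discounted Bellman equation reads
\[
(1-\beta)U_\beta(s)=\max_a\cL_M(\beta U_\beta)(s,a).
\]
Let $\tau$ be the number of steps that $P_0$ needs to reach $s'$ from $s$. Imitating honest experts until then gives $U_\beta(s)\geq\E[\beta^\tau]U_\beta(s')\geq U_\beta(s')-\E\tau$. So along a sequence $\beta\to1$, the functions $U_\beta-\min U_\beta$ converge to some $h_M$, and $(1-\beta)U_\beta$ converges to a constant $d$. In the limit, $\max_a\cL_Mh_M(s,a)=d$ for all $s$. By \eqref{eq:telescope}, no strategy earns more than $dN+O(1)$ in $N$ rounds, and the maximizing actions earn $dN+O(1)$ from every state. Thus $d=D_M(F)$.

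For (iii), let $M$ imitate honest experts until the state enters a closed class, which takes finite expected time, and then use the maximizing actions for that class.
\end{proof}

\section{Upper bounds on the value function}\label{section:upper}
In this section, we construct two forecasters and bound their damage by Proposition~\ref{prop:dpp}(i).

\subsection{One malicious expert}\label{subsection:counter}
The first forecaster is a saturating counter, a familiar device in finite-memory prediction \cite{MF}. As in \cite{HC}, it moves only on the most extreme observations.

Choose disjoint teams $I_1,I_2\subset[K]$ of sizes $k_1,k_2\geq1$. Let $\cS=\{1,\dots,S\}$ and
\[
\kappa=\Big(\frac{k_1}{k_2}\Big)^{1/S},\qquad A_s=\sum_{u=1}^{s-1}\kappa^{u-s},\qquad B_s=\sum_{u=s+1}^{S}\kappa^{u-s},\qquad \Lambda=k_2\sum_{u=1}^{S-1}\kappa^u.
\]
Then $k_1A_s+k_2B_s=k_2(\kappa^SA_s+B_s)=\Lambda$ for all $s$. Therefore the weights
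\[
p^i(s)=\frac{A_s+q}{\Lambda+(k_1+k_2)q}\quad(i\in I_1),\qquad
p^i(s)=\frac{B_s+q}{\Lambda+(k_1+k_2)q}\quad(i\in I_2)
\]
sum to one. All other experts get weight zero.

If all of $I_1$ are correct and all of $I_2$ are wrong, the state increases by one with probability $\gamma_+$. If all of $I_1$ are wrong and all of $I_2$ are correct, it decreases by one with probability $\gamma_-$. Otherwise it does not change, and moves that would leave $\cS$ are suppressed. Put
\[
P_+=\gamma_+\mu^{k_1}q^{k_2},\qquad P_-=\gamma_-q^{k_1}\mu^{k_2},
\]
and choose $\gamma_\pm\in(0,1]$ so that $P_+=\kappa P_-$. The initial state is arbitrary. When $k_1=k_2$ we take $\gamma_\pm=1$, and the forecaster is deterministic. For two experts, the weight of expert $1$ is simply
\[
p^1(s)=\frac{s-\mu}{S+1-2\mu}.
\]

\begin{prop}\label{prop:counter}
For this forecaster, $D_{\{i\}}(F)=0$ if $i\notin I_1\cup I_2$, and
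\[
D_{\{i\}}(F)\leq d:=\frac{\mu q}{\Lambda+(k_1+k_2)q}\qquad\text{if }i\in I_1\cup I_2.
\]
\end{prop}

\begin{proof}
The first claim is clear. Let $i\in I_1$, so that $p^i(s)=d(A_s+q)/(\mu q)$. Define $h$, up to a constant, by $h(s)-h(s-1)=dA_s/P_-$ for $2\leq s\leq S$. Since $\kappa A_{s+1}=A_s+1$, we have $h(s+1)-h(s)=d(A_s+1)/P_+$ for $s<S$.

If expert $i$ lies, the state cannot increase, and for $s>1$ it decreases with probability $P_-/q$. Hence
\[
\cL_{\{i\}}h(s,1)=\mu p^i(s)-\frac{dA_s}{q}=d,
\]
which also holds for $s=1$ because $A_1=0$. If he tells the truth, the state cannot decrease, and for $s<S$ it increases with probability $P_+/\mu$. Hence
\[
\cL_{\{i\}}h(s,0)=-qp^i(s)+\frac{d(A_s+1)}{\mu}=d\qquad(s<S),
\]
while $\cL_{\{i\}}h(S,0)=-qp^i(S)\leq d$. For $i\in I_2$, take $h(s)-h(s+1)=dB_s/P_+$ and use $B_{s-1}=\kappa(B_s+1)$. The same computation then applies with the order of the states reversed.
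\end{proof}

Proposition~\ref{prop:counter} gives all upper bounds in Theorem~\ref{thm:onebad}. The choice $k_1=k_2=1$ gives $\sum_iD_{\{i\}}(F)\leq v_S$. For even $K$, the choice $k_1=k_2=K/2$ gives $d=v_S/K$. For odd $K$, take $k_1=(K+1)/2$ and $k_2=(K-1)/2$. The inequality of arithmetic and geometric means yields
\[
\Lambda\geq k_2(S-1)\kappa^{S/2}=\tfrac12(S-1)\sqrt{K^2-1},
\]
and hence $d\leq v_S/\sqrt{K^2-1}$.

\begin{remark}
For even $K$ the transitions do not involve $\mu$, and little is lost if $\mu$ is unknown. For $S\geq2$, give each expert in $I_1$ the weight $\frac{2(s-1)}{K(S-1)}$ and each expert in $I_2$ the weight $\frac{2(S-s)}{K(S-1)}$. The computation above, with $h(s)-h(s-1)=d(s-1-q)/P_-$, bounds the damage by $d=\frac{2\mu q}{K(S-1)}$ for all $\mu$ simultaneously.
\end{remark}

\subsection{One honest expert}
A coalition with a member in each team can freeze the counter above by always lying. Our second forecaster instead puts the experts on probation in turn. Fix $L\geq1$ and set
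\[
\kappa=K^{1/L},\qquad d=\frac{\mu q(\kappa-1)}{\mu+q\kappa}\in(0,\mu),\qquad\text{so that}\qquad \mu(q+d)=\kappa\,q(\mu-d).
\]
The states are the pairs $(j,k)\in[K]\times\{1,\dots,L\}$. In state $(j,k)$, expert $j$ has weight one and \emph{credit} $k$. If he is correct, his credit becomes $\min\{k+1,L\}$ with probability $q+d$. If he is wrong, it becomes $k-1$ with probability $\mu-d$. Otherwise it does not change. When the credit reaches zero the next expert takes over: we identify $(j,0)$ with $(j+1,1)$ for $j<K$, and $(K,0)$ with $(1,1)$.

\begin{prop}\label{prop:probation}
For any initial state, this forecaster satisfies $D_M(F)\leq d$ whenever $\#M=K-1$. Consequently, for $S\geq K$,
\[
V_{K,K-1}(S)\leq\mu q\big(K^{1/\lfloor S/K\rfloor}-1\big)=\frac{\mu qK\ln K}{S}+O(S^{-2}).
\]
\end{prop}

\begin{proof}
By cyclic symmetry we may assume that expert $K$ is the honest one. For $0\leq k\leq L$, define
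\[
h(j,k)=k-j\quad(j<K),\qquad h(K,k)=-\sum_{u=1}^{k}\big(\kappa^{L-u+1}-1\big).
\]
This respects the identifications, since $h(K,1)=1-K=h(K-1,0)$ and $h(K,0)=0=h(1,1)$.

In a state $(j,k)$ with $j<K$, the value of $\cL_Mh$ is $\mu-(\mu-d)=d$ if expert $j$ lies, and at most $-q+(q+d)=d$ if he tells the truth. In a state $(K,k)$, including $k=L$, its value for every action is
\[
q(\mu-d)\big(\kappa^{L-k+1}-1\big)-\mu(q+d)\big(\kappa^{L-k}-1\big)=\mu(q+d)-q(\mu-d)=d.
\]
Thus $D_M(F)\leq d\leq\mu q(\kappa-1)$, and it remains to take $L=\lfloor S/K\rfloor$.
\end{proof}

\section{Lower bounds on the value function}\label{section:lower}
In this section, we prove the lower bounds in Theorems~\ref{thm:onebad} and \ref{thm:onegood}. In each theorem there are $K$ possible coalitions $M_1,\dots,M_K$, namely $M_j=\{j\}$ in the first and $M_j=[K]\setminus\{j\}$ in the second.

\subsection{A covering by cones}
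Let $F$ be irreducible and put $d_j=D_{M_j}(F)$. Let $h_j=h_{M_j}$ solve \eqref{eq:dpp}, and write $h(s)=(h_1(s),\dots,h_K(s))$. The closed convex cones
\[
\cC_s:=\big\{z\in\R_+^K:\ z\cdot h(s)\leq z\cdot h(s')\text{ for all }s'\in\cS\big\},\qquad s\in\cS,
\]
cover $\R_+^K$. The next proposition constrains their shape without any reference to the weights or the transitions of $F$.

\begin{prop}\label{prop:split}
Let $s\in\cS$ and $z:\{0,1\}^K\to\cC_s$. Suppose that $z_j(\ell)$ depends only on $\ell^{M_j}$ for each $j$, and that $|z(\ell)|=r_0+r\sum_i\ell^i$ for some constants $r_0$ and $r$. Then
\[
\mu q\,r\leq\sum_{j=1}^Kd_j\,\E z_j(\xi).
\]
\end{prop}

\begin{proof}
Multiply the inequality $\cL_{M_j}h_j(s,\xi^{M_j})\leq d_j$ by $z_j(\xi)$, which is a nonnegative function of $\xi^{M_j}$. Taking expectations and summing over $j$, we get
\[
\E\big[|z(\xi)|\,(p(s)\cdot\xi-q)\big]+\E\Big[\sum_{s'}P(s'\,|\,s,\xi)\ z(\xi)\cdot\big(h(s')-h(s)\big)\Big]\leq\sum_jd_j\,\E z_j(\xi).
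\]
The second term is nonnegative because $z(\xi)\in\cC_s$. The first term is the covariance of $r\sum_i\xi^i$ and $p(s)\cdot\xi$, which equals $\mu q\,r$.
\end{proof}

The function $z$ is a splitting of beliefs in the sense of Aumann and Maschler \cite{AM}. One can read $z(\ell)/|z(\ell)|$ as the posterior law of the coalition after one round of an attack that raises the error rates of all experts equally. As long as this posterior stays in $\cC_s$, no change of state can punish the attack.

\subsection{One malicious expert}
When $M_j=\{j\}$, Proposition~\ref{prop:split} applies to the vertices of any axis-parallel cube contained in a cone $\cC_s$. Finding a large copy of a convex body in one cell of a partition is the subject of Kadets-type theorems \cite{AK}. We also need to control the position of the cube. For this we use the classical bound on the Perron root of a tournament matrix \cite{BG}, whose proof is repeated below.

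\begin{prop}\label{prop:sum}
Every $S$-state forecaster satisfies $\sum_{i=1}^KD_{\{i\}}(F)\geq v_S$.
\end{prop}

\begin{proof}
Since $v_S$ is decreasing in $S$, Proposition~\ref{prop:dpp}(iii) allows us to assume that $F$ is irreducible and has exactly $S$ states. Put $d=\sum_id_i$, and define a matrix indexed by $\cS$ by
\[
G(s,u)=\sum_{i:\ h_i(u)>h_i(s)}d_i.
\]
Then $G\geq0$, $G(s,s)=0$ and $G(s,u)+G(u,s)\leq d$. Fix $\varepsilon>0$. By Perron's theorem, the matrix with entries $G(s,u)+\varepsilon$ has an eigenvector $r$ with positive entries. Normalize it by $\sum_sr_s^2=1$, so that $(\sum_sr_s)^2\leq S$. Its eigenvalue is
\[
\sum_{s,u}\big(G(s,u)+\varepsilon\big)r_sr_u\leq\frac d2\sum_{s\neq u}r_sr_u+\varepsilon S\leq\frac d2(S-1)+\varepsilon S.
\]
In particular,
\begin{equation}\label{eq:perron}
(Gr)_s\leq\Big(\frac d2(S-1)+\varepsilon S\Big)r_s\qquad\text{for all }s\in\cS.
\end{equation}

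Consider the convex function
\[
\Phi(x)=\sum_{u\in\cS}r_u\sum_{i=1}^K\big(h_i(u)-x_i\big)^+,\qquad x\in\R^K,
\]
and let $s$ be a state that maximizes $\Phi(h(s))$. Define
\[
z_i(\ell)=r_s\ell^i+\sum_{u:\ h_i(u)>h_i(s)}r_u.
\]
For every $\ell\in\{0,1\}^K$, the vector $-z(\ell)$ is a subgradient of $\Phi$ at $h(s)$. Indeed, at $x_i=h_i(s)$ the function $(h_i(u)-x_i)^+$ admits the subgradient $-1$ if $h_i(u)>h_i(s)$, the subgradient $-\ell^i$ if $u=s$, and the subgradient $0$ in all other cases. Hence for all $s'$,
\[
0\geq\Phi(h(s'))-\Phi(h(s))\geq-z(\ell)\cdot\big(h(s')-h(s)\big),
\]
that is, $z(\ell)\in\cC_s$. Proposition~\ref{prop:split} and \eqref{eq:perron} now give
\[
\mu q\,r_s\leq qd\,r_s+(Gr)_s\leq\Big(qd+\frac d2(S-1)+\varepsilon S\Big)r_s.
\]
Dividing by $r_s$ and letting $\varepsilon\to0$, we obtain $d\geq2\mu q/(S-1+2q)=v_S$.
\end{proof}

It follows that $V_{K,1}(S)\geq v_S/K$, and Theorem~\ref{thm:onebad} is proved.

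\subsection{Covering the simplex by slabs}
For Theorem~\ref{thm:onegood} we need a geometric inequality. Let $\vol$ be the uniform probability measure on $\Delta$, and let $\nu(E)=\int_Edx/x$ for Borel sets $E\subset[0,1]$. The slabs $\{\lambda:\lambda_j\in[1/K,1]\}$, $j\in[K]$, cover $\Delta$, and the $\nu$-measures of their defining intervals add up to $K\ln K$. We show that no covering by unions of such slabs is cheaper. This is in the spirit of Bleichenbacher's continuous postage stamp theorem (see \cite{LP}), which concerns one set and an unrestricted number of summands. We use the following case of Dyson's extension of Mann's $\alpha+\beta$ theorem.

\begin{thm}[Dyson \cite{Dyson}; see also {\cite[Theorem 4]{Nat}}]\label{thm:dyson}
Let $Z_1,\dots,Z_K$ be sets of nonnegative integers, each containing $0$, and let $n\geq1$. If $\sum_j\#(Z_j\cap[1,x])\geq x$ for $x=1,\dots,n$, then $\{1,\dots,n\}\subset Z_1+\dots+Z_K$.
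\end{thm}

\begin{prop}\label{prop:slabs}
For every $K\geq2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $E_1,\dots,E_K\subset(0,1]$ are Borel sets and
\[
U:=\{\lambda\in\Delta:\ \lambda_j\notin E_j\text{ for all }j\}
\]
satisfies $\vol(U)\leq\delta$, then $\sum_j\nu(E_j)\geq K\ln K-\varepsilon$.
\end{prop}

\begin{proof}
Let $L\geq K$ be a large integer and put $\delta=L^{-2KL^2}$. We may assume that $T:=\sum_j\nu(E_j)\leq K\ln K$. The intervals $J_n=(\frac1{Ln},\frac Ln]$ with $n=L^{2i}$, $1\leq i\leq L^2$, are disjoint. So we can fix one such $n$ with
\begin{equation}\label{eq:scale}
\sum_j\nu(E_j\cap J_n)\leq T/L^2.
\end{equation}

We discretize along a randomly shifted grid. Let $\theta_1,\dots,\theta_{K-1}$ be independent and uniform on $[0,1)$, and let $\theta_K\in[0,1)$ be such that $\sigma=\sum_j\theta_j$ is an integer. Then $\theta_K$ is uniform as well, and $1\leq\sigma\leq K-1<n$ almost surely. Define
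\[
Z_j=\Big\{k\in\{0,\dots,n-1\}:\ \frac{k+\theta_j}{n}\notin E_j\Big\},\qquad
X=\sum_{j=1}^K\ \sum_{\substack{0\leq k<n\\ k\notin Z_j}}\frac1{k+\theta_j}.
\]
Integrating over each $\theta_j$ gives $\E X=T$. Consider the two events
\begin{enumerate}[(a)]
\item $n-\sigma\notin Z_1+\dots+Z_K$;
\item $\{0,\dots,L-1\}\subset Z_j$ for all $j$.
\end{enumerate}
If (a) fails, then $U$ contains a point with coordinates $(k_j+\theta_j)/n$, $k_j\in Z_j$. So the lattice $\frac1n(\mathbb Z^{K-1}+(\theta_1,\dots,\theta_{K-1}))$ meets the projection of $U$ onto the first $K-1$ coordinates. This projection has Lebesgue measure at most $\delta$, so the expected number of lattice points in it is at most $n^{K-1}\delta\leq1/L$. As for (b), by \eqref{eq:scale} the expected number of pairs $(j,k)$ with $0\leq k<L$ and $k\notin Z_j$ is
\[
\sum_jn\int_{E_j\cap(0,L/n]}dx\leq\sum_j\Big(\frac1L+L\,\nu(E_j\cap J_n)\Big)\leq\frac{K+T}{L}.
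\]
Thus (a) and (b) both hold with probability at least $1-(1+K+K\ln K)/L$.

Suppose that they hold. By Theorem~\ref{thm:dyson}, there is an integer $x\in[1,n-\sigma]$ such that $\sum_j\#(Z_j\cap[1,x])<x$, and (b) forces $x\geq L$. Put $m_j=\#(Z_j\cap[0,x])$, so that $\sum_j(m_j+1)\leq x+2K$. The set $Z_j$ misses $x+1-m_j$ of the integers $0,\dots,x$. Since $1/(k+\theta_j)\geq1/(k+1)$, and the latter is decreasing in $k$,
\[
X\geq\sum_j\sum_{k=m_j}^{x}\frac1{k+1}\geq\sum_j\ln\frac{x+2}{m_j+1}\geq K\ln\frac{K(x+2)}{x+2K}\geq K\ln K-\frac{2K^2}{L},
\]
where the third inequality is Jensen's. As $X\geq0$ always, we conclude that for large $L$,
\[
T=\E X\geq\Big(1-\frac{1+K+K\ln K}{L}\Big)\Big(K\ln K-\frac{2K^2}{L}\Big)\geq K\ln K-\varepsilon.\qedhere
\]
\end{proof}

\subsection{One honest expert}
Now let $M_j=[K]\setminus\{j\}$ and $D(F)=\max_jD_{M_j}(F)$. Proposition~\ref{prop:sum} and monotonicity in $M$ show that $D(F)>0$. We first treat irreducible forecasters.

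\begin{prop}\label{prop:irreducible}
Let $K\geq3$ and $0<\Gamma<\mu qK\ln K$. There is $d_0>0$ such that every irreducible forecaster with $n$ states and $D(F)\leq d_0$ satisfies $nD(F)\geq\Gamma$.
\end{prop}

\begin{proof}
Choose $\varepsilon>0$ with $\Gamma<\mu q(K\ln K-\varepsilon)$. Put $d=D(F)$ and $R=\mu q/d-Kq$. Since $R\to\infty$ and $dR\to\mu q$ as $d\to0$, it suffices to prove that
\begin{equation}\label{eq:count}
n\geq\big(R-K\sqrt R\big)(K\ln K-\varepsilon)
\end{equation}
whenever $R$ is large in terms of $K$ and $\varepsilon$. We may assume that $n\leq RK\ln K$.

The cells $Q_s=\cC_s\cap\Delta$ cover $\Delta$. Fix a cell of positive volume. Let $a_j<b_j$ be the minimum and the maximum of the $j$th coordinate on $Q_s$, attained at points $\underline\lambda^{(j)}$ and $\overline\lambda^{(j)}$ respectively. Define
\[
z(\ell)=\sum_{j=1}^K\frac{(1-\ell^j)\,a_j\,\overline\lambda^{(j)}+\ell^j\,b_j\,\underline\lambda^{(j)}}{b_j-a_j}.
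\]
This is a nonnegative combination of points of $Q_s$, so it lies in $\cC_s$. Only the $j$th summand involves $\ell^j$, and the $j$th coordinate of that summand equals $a_jb_j/(b_j-a_j)$ for both values of $\ell^j$. Hence $z_j(\ell)$ depends only on $\ell^{M_j}$. Moreover,
\[
|z(\ell)|=\sum_j\frac{a_j}{b_j-a_j}+\sum_j\ell^j.
\]
Proposition~\ref{prop:split} therefore gives $\mu q\leq d\,\E|z(\xi)|$, that is, $\sum_ja_j/(b_j-a_j)\geq R$. Let $w_j=\nu([a_j,b_j])\in(0,\infty]$. Then $b_j-a_j\leq w_j$ and $a_j/(b_j-a_j)\leq1/w_j$, so
\begin{equation}\label{eq:thin}
\sum_{j=1}^K\frac1{w_j}\geq R.
\end{equation}

Let $j=j(s)$ be an index minimizing $w_j$. By \eqref{eq:thin}, $w_j\leq K/R$. Call the cell \emph{small} if $w_i\leq R^{-1/2}$ for some $i\neq j$, and call it \emph{flat} otherwise. Since $K\geq3$, the pair $(\lambda_i,\lambda_j)$ has density $(K-1)(K-2)(1-\lambda_i-\lambda_j)^{K-3}\leq K^2$ under $\vol$. So a small cell has volume at most $K^2w_iw_j\leq K^3R^{-3/2}$, and the small cells have total volume at most $K^4(\ln K)R^{-1/2}$. For a flat cell, \eqref{eq:thin} gives $w_j\leq1/(R-K\sqrt R)$.

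Let $E_j$ be the union of the intervals $[a_j,b_j]$ over all flat cells with $j(s)=j$. Then
\[
\sum_j\nu(E_j)\leq\frac{n}{R-K\sqrt R}.
\]
A point $\lambda\in\Delta$ with $\lambda_j\notin E_j$ for all $j$ lies in a small cell or in a cell of volume zero. For large $R$, Proposition~\ref{prop:slabs} therefore applies and yields \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onegood}]
Take $\Gamma$ and $d_0$ as in Proposition~\ref{prop:irreducible}. Let $F$ be any $S$-state forecaster, and let $n_c$ be the size of its closed class $c$. Since damages are nonnegative, Proposition~\ref{prop:dpp}(iii) gives
\[
\pi_cD(F_c)\leq D(F)\quad\text{for each }c,\qquad\qquad\sum_c\pi_cD(F_c)\leq\sum_jD_{M_j}(F)\leq KD(F).
\]
By the first inequality and Proposition~\ref{prop:irreducible}, a class with $D(F_c)\leq d_0$ has $\pi_c\leq n_cD(F)/\Gamma$. By the second, the classes with $D(F_c)>d_0$ have total probability at most $KD(F)/d_0$. Hence
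\[
1=\sum_c\pi_c\leq D(F)\Big(\frac S\Gamma+\frac K{d_0}\Big),
\]
and so $\liminf_{S\to\infty}S\,V_{K,K-1}(S)\geq\Gamma$. Letting $\Gamma\uparrow\mu qK\ln K$ and using Proposition~\ref{prop:probation} completes the proof.
\end{proof}

\section{The multiplicative weights algorithm with finite memory}\label{section:mw}
In this section, we return to two experts and restrict the multiplicative weights algorithm to $S$ consecutive levels. The transitions are those of the counter in Section~\ref{subsection:counter} with $I_1=\{1\}$ and $I_2=\{2\}$, but the weight of expert $1$ is now
\[
\rho_s=\frac1{1+c\,e^{-\eta s}},\qquad s=1,\dots,S,
\]
for parameters $c,\eta>0$. No tuning of these parameters reaches the order of \eqref{eq:two}.

\begin{prop}\label{prop:mw}
As $S\to\infty$, uniformly in $c$ and $\eta$,
\[
d:=\max\{D_{\{1\}}(F),D_{\{2\}}(F)\}\geq\Big(\frac12-o(1)\Big)\frac{\mu q\ln S}{S}.
\]
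\end{prop}

\begin{proof}
We may assume that $d\leq(\ln S)/S<\mu/2$. By always lying, expert $1$ causes damage $\mu\rho_1$, and expert $2$ causes damage $\mu(1-\rho_S)$. Hence $\rho_1\leq d/\mu$ and $\rho_S\geq1-d/\mu$, which gives
\[
(S-1)\eta\geq2\ln(\mu/d-1)\geq(2-o(1))\ln S.
\]
Choose $s$ with $\rho_s\leq1/2\leq\rho_{s+1}$. Since $1/(1+e^{-x})=\frac12+\frac12\tanh(x/2)$ and $\tanh$ is subadditive on $\R_+$, we have $\rho_{s+1}-\rho_s\geq\frac12\tanh(\eta/2)$.

Now let expert $1$ use the strategy of \cite[Section 4]{BPZ}, lying exactly when the state exceeds $s$. The state is eventually confined to $\{s,s+1\}$, with stationary probabilities $\mu$ and $q$. Therefore
\[
d\geq q\cdot\mu\rho_{s+1}-\mu\cdot q\rho_s\geq\frac{\mu q}{2}\tanh\frac\eta2,
\]
and the lower bound on $\eta$ finishes the proof.
\end{proof}

\section{Conclusions}\label{section:conclusions}
We have determined how much memory a forecaster needs against malicious experts who observe his state. To keep the excess loss per round below a small number $d$, about $\mu(1-\mu)/d$ states are necessary and sufficient for two experts. This number is multiplied by $2/K$ if one of an even number $K$ of experts is malicious, and by $K\ln K$ if only one of $K\geq3$ experts is honest. Multiplicative weights need at least a logarithmic factor more; see Proposition~\ref{prop:mw}.

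Two constants are left open. For odd $K$ the bounds of Theorem~\ref{thm:onebad} differ, by less than $6.1\%$. For $1<m<K-1$, the inequalities $V_{K,1}\leq V_{K,m}\leq V_{m+1,m}$ show that the order is still $1/S$, but they do not identify the constant.

\end{document}
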